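# Convexity and approximability of the uncertainty region of a Markov chain at a general time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the possible state distributions of a finite Markov chain whose transition matrix is constant in time but uncertain, with each column in its own compact convex set. Gorissen et al. (2014) show that this uncertainty region is convex after one period and in steady state. We ask what happens at other horizons. For a finite random horizon that is independent of the chain, we prove that the region is convex for all chains exactly when the horizon is geometric, apart from an atom at zero. For any horizon, the region can be enlarged to a convex one by letting the matrix vary in time. We prove that for every fixed horizon law, unless P = NP, no polynomial-time upper bound on the worst-case expected cost has a better error guarantee than this enlargement. For costs in $[0,1]$, this error and the largest possible distance from convexity are both within absolute constant factors of the total variation distance from the horizon law to the geometric family above.

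## 1 Introduction

A robust linear constraint is tractable when its uncertainty region has a tractable convex description. Gorissen et al. (2014) obtain such descriptions from a substitution of Dantzig (1963). Two of their examples concern a Markov chain with column-wise uncertainty: the distribution in the next period, and the steady-state distribution (see also Blanc and den Hertog 2008). These are the two ends of a range. A constraint may equally involve the distribution after two periods, the average over a planning period, or the state at a random inspection time. Which horizons give a convex region, and what is the best that can be done for the others?

Two models for an uncertain chain are in use. In the first, the matrix is unknown but constant. In the second, it may change every period (Hartfiel 1998, Iyengar 2005, Nilim and El Ghaoui 2005). The second model can be solved by dynamic programming and is a safe approximation of the first. The two agree under geometric discounting, whose special role in planning goes back to Strotz (1955).

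Less is known about the constant model at other horizons. The hardness results of Wiesemann et al. (2013) and Li (2025) rely on coupling between states, which is absent here. For polyhedral columns, finding the worst constant matrix amounts to finding the best stationary policy of a Markov decision process with general time weights. Lusena et al. (2001) prove P-hardness of approximation for the fully observed finite-horizon problem. The closest result we know is by Bahmani et al. (2026). They prove that exact optimization over stationary policies is NP-hard for a sum of two discounted criteria, using suitably chosen discount factors.

This paper answers both questions for every finite horizon that is independent of the chain. In Section 3 we characterize the horizons with a convex region, and determine the largest departure from convexity up to an absolute constant factor. In Section 4 we show that every instance on which the two models differ yields an NP-hardness result with the same gap. Unless P = NP, the time-varying model therefore has exactly the best worst-case guarantee available in polynomial time. Section 5 gives examples.

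## 2 The uncertainty region at a general horizon

Let $J$ be a finite set of states and $\boldsymbol p$ a known initial distribution. For $j\in J$, let $\mathcal B_j$ be a nonempty compact convex set of probability vectors on $J$. A matrix $B$ is *admissible* if each column $\boldsymbol B_j$ lies in $\mathcal B_j$. The horizon $T$ takes values in $\{0,1,2,\dots\}$, is independent of the chain, and has law $w_t=\Pr(T=t)$. The possible distributions of the state at time $T$ form the region

$$\mathcal U_w=\Big\{\sum_{t\ge0}w_tB^t\boldsymbol p \;:\; B\text{ admissible}\Big\}.$$

Consider the constraint $\boldsymbol\pi^\top\boldsymbol x\le b$ for all $\boldsymbol\pi\in\mathcal U_w$. To check it for a given $\boldsymbol x$, we may shift and scale $\boldsymbol x$ to a cost vector $\boldsymbol c\in[0,1]^J$. We call $(J,(\mathcal B_j),\boldsymbol p,\boldsymbol c)$ an *instance*. Its worst case over constant matrices is

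$$\text{(C-WC)}\qquad V=\max\{\boldsymbol c^\top\boldsymbol\pi:\boldsymbol\pi\in\mathcal U_w\}.$$

Allowing a new admissible matrix $B^{(t)}$ in every period gives

$$\overline{\mathcal U}_w=\Big\{\sum_{t\ge0}w_t\boldsymbol p^{(t)} \;:\; \boldsymbol p^{(0)}=\boldsymbol p,\ \ \boldsymbol p^{(t+1)}=B^{(t)}\boldsymbol p^{(t)}\Big\},$$

$$\text{(V-WC)}\qquad \overline V=\max\{\boldsymbol c^\top\boldsymbol\pi:\boldsymbol\pi\in\overline{\mathcal U}_w\}.$$

Dantzig's substitution replaces the recursion by $\boldsymbol p^{(t+1)}=\sum_j\boldsymbol v_j^{(t)}$ with $\boldsymbol v_j^{(t)}\in p_j^{(t)}\mathcal B_j$. These constraints are convex, and Gorissen et al. (2014) express them by perspective functions. Hence $\overline{\mathcal U}_w$ is a convex superset of $\mathcal U_w$. For fixed $w$ and polyhedral $\mathcal B_j$, truncating and rounding $w$ gives a linear program of polynomial size that determines $\overline V$ to any fixed accuracy.

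We use the total variation distance

$$d(\boldsymbol\pi,\boldsymbol\pi')=\tfrac12\|\boldsymbol\pi-\boldsymbol\pi'\|_1=\max_{\boldsymbol 0\le\boldsymbol c\le\boldsymbol 1}\boldsymbol c^\top(\boldsymbol\pi-\boldsymbol\pi').$$

The *nonconvexity* and the *gap* of a horizon law are

$$N(w)=\sup\ \max_{\boldsymbol\pi\in\operatorname{conv}\mathcal U_w}d(\boldsymbol\pi,\mathcal U_w),\qquad G(w)=\sup\,(\overline V-V),$$

where both suprema are over all instances. We call $w$ *memoryless* if, for some $\gamma\in[0,1)$,

$$w_t=(1-w_0)(1-\gamma)\gamma^{t-1}\qquad\forall t\ge1,$$

with $0^0=1$. Let $\delta(w)$ be the infimum of $d(w,w')$ over all memoryless $w'$.

The first lemma is the classical occupation measure argument (Puterman 1994, Section 6.9).

**Lemma 1** *If $w$ is memoryless, then $\mathcal U_w$ and $\overline{\mathcal U}_w$ both equal*

$$\Big\{w_0\boldsymbol p+(1-w_0)\sum_j\boldsymbol v_j \;:\; \boldsymbol y\ge\boldsymbol 0,\ \ \boldsymbol y=(1-\gamma)\boldsymbol p+\gamma\sum_j\boldsymbol v_j,\ \ \boldsymbol v_j\in y_j\mathcal B_j\ \ \forall j\Big\}.\tag{1}$$

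**Proof.** Given admissible matrices $B^{(t)}$, put $\boldsymbol y=(1-\gamma)\sum_t\gamma^t\boldsymbol p^{(t)}$ and $\boldsymbol v_j=(1-\gamma)\sum_t\gamma^tp_j^{(t)}\boldsymbol B_j^{(t)}$. Since $\mathcal B_j$ is closed and convex, $\boldsymbol v_j\in y_j\mathcal B_j$. Also $\sum_j\boldsymbol v_j=(1-\gamma)\sum_t\gamma^t\boldsymbol p^{(t+1)}$, so (1) contains $\overline{\mathcal U}_w$.

Conversely, given a point of (1), choose an admissible $B$ with $\boldsymbol v_j=y_j\boldsymbol B_j$. Then $\sum_j\boldsymbol v_j=B\boldsymbol y$ and $\boldsymbol y=(1-\gamma)\sum_t\gamma^tB^t\boldsymbol p$, so the point lies in $\mathcal U_w$. ■

For $w_0=0$, formula (1) connects the two examples of Gorissen et al. (2014). It gives the next-period region at $\gamma=0$, and its constraints become the steady-state equations as $\gamma\uparrow1$.

## 3 Horizons with a convex uncertainty region

We now show that Lemma 1 covers all horizons with a convex region. Write $\bar w_a=\Pr(T>a)$. If $\bar w_a>0$, let $\mu_a(t)=w_{a+t}/\bar w_a$, $t\ge1$, be the law of the remaining time after period $a$. Put

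$$\Delta=\sup_{a\ge1}\ \bar w_a\,d(\mu_a,\mu_0),$$

where terms with $\bar w_a=0$ are zero. We need a stable form of the lack-of-memory property. For related bounds see Peköz et al. (2013).

**Lemma 2** *There is a memoryless law $w'$ with $d(w,w')\le6\Delta$.*

**Proof.** The case $\bar w_0=0$ is trivial. We take $w'_0=w_0$. Both sides then scale with $\bar w_0$, so we may assume $w_0=0$. This gives

$$\sum_{t\ge1}|w_{a+t}-\bar w_aw_t|\le2\Delta\qquad\forall a\ge1.\tag{2}$$

Suppose first that $r:=\bar w_1\le\frac12$, and let $w'_t=(1-r)r^{t-1}$. Then $w_1=w'_1$ and

$$w_{t+1}-w'_{t+1}=r(w_t-w'_t)+(w_{t+1}-rw_t).$$

By (2), $(1-r)\|w-w'\|_1\le2\Delta$, so $d(w,w')\le2\Delta$.

Now suppose $\bar w_1>\frac12$. The function $\beta\mapsto\sum_{a\ge1}(1-\beta)\beta^{a-1}\bar w_a$ is continuous, equals $\bar w_1$ at $0$, and tends to $0$ as $\beta\uparrow1$. Choose $\beta\in(0,1)$ where it equals $\frac12$, and define

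$$u_t=\sum_{a\ge1}(1-\beta)\beta^{a-1}w_{a+t}\quad(t\ge0),\qquad e_t=u_t-\tfrac12w_t\quad(t\ge1).$$

Then $\sum_{t\ge1}u_t=\frac12$ and $\sum_te_t=0$, and (2) gives $\|e\|_1\le2\Delta$. Substituting $w_t=2(u_t-e_t)$ in the identity $u_{t-1}=(1-\beta)w_t+\beta u_t$ yields

$$u_t=ru_{t-1}+2(1-r)e_t,\qquad r:=1/(2-\beta)<1.$$

Thus $u_t=r^tu_0+z_t$, where $z_t=2(1-r)\sum_{s=1}^tr^{t-s}e_s$. We have $\sum_tz_t=0$ and $\|z\|_1\le2\|e\|_1$. Hence $w'_t=2u_0r^t$, $t\ge1$, sums to one and is memoryless. Finally, $d(w,w')=\|z-e\|_1\le6\Delta$. ■

**Theorem 1** *The region $\mathcal U_w$ is convex for all instances if and only if $w$ is memoryless. Moreover, for every $w$,*

$$\frac{\delta(w)}{200}\le N(w)\le2\delta(w),\qquad \frac{\delta(w)}{25}\le G(w)\le2\delta(w).$$

*The lower bounds need only two uncertain columns, each with two possible successors.*

**Proof.** Let $w'$ be memoryless. For a given sequence of matrices, replacing $w$ by $w'$ moves $\sum_tw_t\boldsymbol p^{(t)}$ by at most $d(w,w')$. Every point of $\overline{\mathcal U}_w$ is therefore within $d(w,w')$ of a point of $\overline{\mathcal U}_{w'}=\mathcal U_{w'}$, which in turn is within $d(w,w')$ of $\mathcal U_w$. This proves both upper bounds.

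For the rest, by Lemma 1, we may assume that $w$ is not memoryless. Then $\Delta>0$ by Lemma 2. Choose $a\ge1$ and a finite set $A$ of positive integers with $\bar w_a(\mu_a(A)-\mu_0(A))\ge\frac{24}{25}\Delta$. Define $\kappa\in[0,1]$ and $h>0$ by

$$h=\bar w_a\big(\mu_a(A)-\kappa\big)=\bar w_0\big(\kappa-\mu_0(A)\big).$$

Then $h=(\mu_a(A)-\mu_0(A))\,\bar w_a\bar w_0/(\bar w_a+\bar w_0)$. Since $\bar w_a\le\bar w_0$, Lemma 2 gives

$$\tfrac{2}{25}\,\delta(w)\le h\le\tfrac12\bar w_0.\tag{3}$$

A *timer* is a deterministic path $r_1\to\dots\to r_n$, with $n=1+\max A$ and $r_n$ absorbing. State $r_t$ has cost $1$ if $t\in A$ and cost $0$ otherwise. All states outside the timer have cost $\kappa$. A unit of probability that enters $r_1$ between periods $s$ and $s+1$ contributes the following amount to $\boldsymbol c^\top\boldsymbol\pi-\kappa$:

$$\sum_{t\ge1}w_{s+t}\big(1_A(t)-\kappa\big)=\begin{cases}-h&\text{if }s=0,\\ +h&\text{if }s=a.\end{cases}\tag{4}$$

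Add states $s_0,\dots,s_a$ and two absorbing states $z,z'$. The chain starts in $s_0$ or $s_a$, each with probability $\frac12$, and moves as follows:

- from $s_0$ to $s_1$ with probability $\theta$, and otherwise to $z'$;
- from $s_i$ to $s_{i+1}$, for $0<i<a$;
- from $s_a$ to $r_1$ with probability $y$, and otherwise to $z$.

The parameters $\theta,y\in[0,1]$ are uncertain. For a constant matrix,

$$\boldsymbol c^\top\boldsymbol\pi=\kappa-\tfrac h2\,y(1-\theta),\qquad \pi(z')=\tfrac12(1-\theta)\bar w_0,\qquad \pi(\text{timer})=\tfrac y2(\bar w_0+\theta\bar w_a).\tag{5}$$

Hence $V=\kappa$. A time-varying chain can take $\theta=1$, with $y=0$ in period $0$ and $y=1$ in period $a$. So $\overline V\ge\kappa+h/2$, and $G(w)\ge h/2$.

Let $\boldsymbol\pi^*$ be the midpoint of the distributions for $(\theta,y)=(0,0)$ and $(1,1)$. Its three quantities in (5) are $\kappa$, $\bar w_0/4$ and $(\bar w_0+\bar w_a)/4$. Suppose that some $\boldsymbol\pi\in\mathcal U_w$ has $d(\boldsymbol\pi,\boldsymbol\pi^*)\le h/16$. Since $h/16\le\bar w_0/32$, the last two quantities force $1-\theta\ge\frac7{16}$ and $y\ge\frac7{16}$. The first then gives $d(\boldsymbol\pi,\boldsymbol\pi^*)\ge49h/512>h/16$, a contradiction. So $\mathcal U_w$ is not convex and $N(w)\ge h/16$. The lower bounds follow from (3). ■

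In particular, $\delta(w)>0$ whenever $w$ is not memoryless.

## 4 Optimality of the time-varying region

The gap $G(w)$ measures the conservatism of one particular approximation. One might hope to reduce it, for instance by adding semidefinite constraints that link the periods. We show that, unless P = NP, no polynomial-time method improves the guarantee. Throughout, $w$ is fixed, the input data are rational, and each $\mathcal B_j$ is given as the convex hull of a list of vectors.

**Theorem 2** *Fix $w$, and suppose that some instance, with arbitrary compact convex column sets, satisfies $V<\alpha<\beta<\overline V$. Then it is NP-hard to distinguish instances with $V\le\alpha$ from instances with $V\ge\beta$. This holds even if the length of each list is bounded by a constant depending only on $w$, $\alpha$ and $\beta$.*

Turning a gap instance into a matching hardness result is an idea known from Raghavendra (2008), who assumes the Unique Games Conjecture, and Vondrák (2013), who works with oracles. Neither is needed here. We use biased long codes and their standard decoding (Bellare et al. 1998, Håstad 2001, Dinur and Safra 2005), and tuples of vertices in the spirit of Moshkovitz (2014).

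We reduce from Label Cover. Its input is a bipartite multigraph with sides $L$ and $R$, without isolated vertices, and a map $\varphi_e:\Sigma\to\Lambda$ for each edge $e$. Labelings $\sigma:L\to\Sigma$ and $\lambda:R\to\Lambda$ *satisfy* $e=(u,v)$ if $\varphi_e(\sigma(u))=\lambda(v)$. For every $\eta>0$ there are finite sets $\Sigma,\Lambda$ for which it is NP-hard to distinguish the following cases (Arora et al. 1998, Raz 1998):

- *Yes:* some labelings satisfy all edges.
- *No:* all labelings satisfy at most a fraction $\eta$ of the edges.

We will attach a random tag to each state. In the Yes case, the tag encodes a clock that a constant matrix can read and advance. In the No case, it is almost pure noise.

Fix an integer $H\ge1$ and a rational $\varepsilon\in(0,1)$. A *tag* is a pair $\omega=(v,f)$ with $v\in R$ and $f:\Lambda\to\{0,\dots,H\}$. Let $\Omega$ be the set of tags. We use three distributions:

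- $\xi$ is the law of the left end of a uniformly random edge.
- $\nu$ is the law of the following tag. The vertex $v$ is the right end of a uniformly random edge. Independently, each value of $f$ is $0$ with probability $1-\varepsilon$, and is each of $1,\dots,H$ with probability $q=\varepsilon/H$.
- $\nu_{u,\sigma,\tau}$ is defined for $u\in L$, $\sigma\in\Sigma$ and $1\le\tau\le H$. Draw a uniformly random edge $e=(u,v)$ at $u$, draw $f$ as above, reset $f(\varphi_e(\sigma))$ to $\tau$, and output $(v,f)$.

We write $\nu(g)$ for the expectation of $g$ under $\nu$, and put $M=H/(4\varepsilon)$.

**Lemma 3** *In the No case, let $g:\Omega\to[0,1]$ and $1\le\tau\le H$. Then $\psi(u)=\max_{\sigma\in\Sigma}\nu_{u,\sigma,\tau}(g)$ satisfies*

$$\xi(\psi)\le\nu(g)+\sqrt{M\eta}.$$

**Proof.** For $v\in R$ and $\lambda\in\Lambda$, let

$$g_{v,\lambda}=\mathbb E_f[g(v,f)\mid f(\lambda)=\tau]-\mathbb E_f[g(v,f)].$$

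The functions $(1_{\{f(\lambda)=\tau\}}-q)/\sqrt{q(1-q)}$, $\lambda\in\Lambda$, are orthonormal and have mean zero. Their inner products with $g(v,\cdot)$ are $g_{v,\lambda}\sqrt{q/(1-q)}$. The variance of $g(v,\cdot)$ is at most $\frac14$, so Bessel's inequality gives $\sum_\lambda g_{v,\lambda}^2\le M$.

Give each $u$ a label $\sigma(u)$ that attains $\psi(u)$. Give each $v$ a random label, equal to $\lambda$ with probability at least $g_{v,\lambda}^2/M$. The expected fraction of satisfied edges is at most $\eta$, so $\mathbb E_e\big[g^2_{v,\varphi_e(\sigma(u))}\big]\le M\eta$. By the Cauchy–Schwarz inequality,

$$\xi(\psi)-\nu(g)=\mathbb E_e\big[g_{v,\varphi_e(\sigma(u))}\big]\le\sqrt{M\eta}.\qquad■$$

**Proof of Theorem 2.** We first simplify the given instance. Choose a rational $\varepsilon\in(0,1)$ with $V+3\varepsilon<\alpha$ and $\overline V-3\varepsilon>\beta$, and choose $H\ge1$ with $\bar w_H\le\varepsilon$. Write

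$$F(B^{(0)},\dots,B^{(H-1)})=\sum_{t=0}^Hw_t\,\boldsymbol c^\top\boldsymbol p^{(t)}.$$

Let $B^{(0)},\dots,B^{(H-1)}$ be the first matrices of an optimal solution of (V-WC). Shrink $\mathcal B_j$ to the convex hull of their $j$th columns. By uniform continuity, we can then perturb these matrices, $\boldsymbol p$ and $\boldsymbol c$ to rational data such that

$$F(B^{(0)},\dots,B^{(H-1)})\ge\beta+\varepsilon,\qquad F(B,\dots,B)\le\alpha-2\varepsilon\quad\text{for all admissible }B.\tag{6}$$

Choose an integer $k$ and $\eta>0$ such that

$$\zeta:=H\Big(\frac1{2\sqrt k}+\sqrt{M\eta}\Big)\le\frac{\varepsilon}{H}.$$

All of these data are constants of the reduction.

*Construction.* Given a Label Cover input, we build an instance with states $(j,\omega,\boldsymbol u)\in J\times\Omega\times L^k$. Put $m=\nu\otimes\xi^{\otimes k}$. The initial distribution is $\boldsymbol p\otimes m$. State $(j,\omega,\boldsymbol u)$ has cost $c_j$, and its column set is the convex hull of the vectors

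$$\boldsymbol B_j^{(\tau)}\otimes\Big(\frac1k\sum_{l=1}^k\nu_{u_l,\sigma_l,\tau+1}\Big)\otimes\xi^{\otimes k},\qquad 0\le\tau<H,\quad(\sigma_1,\dots,\sigma_k)\in\Sigma^k.\tag{7}$$

Each list has $H|\Sigma|^k$ entries, and the instance can be written down in polynomial time. Let $\widetilde V$ be its value in (C-WC).

*The Yes case.* Let $\sigma,\lambda$ satisfy all edges, and call $f(\lambda(v))$ the *clock* of the tag $(v,f)$. In a state with clock $\tau<H$, use the vector (7) with this $\tau$ and with $\sigma_l=\sigma(u_l)$. In the other states use any listed vector. This defines one constant admissible matrix.

Since every edge is satisfied, a state with clock $\tau<H$ is always followed by one with clock $\tau+1$. The initial clock is $0$ with probability $1-\varepsilon$, independently of $j$. On that event, the first component moves according to $B^{(0)},\dots,B^{(H-1)}$. Costs are nonnegative and $F\le1$, so (6) gives

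$$\widetilde V\ge(1-\varepsilon)F(B^{(0)},\dots,B^{(H-1)})\ge\beta.$$

*The No case.* Let $\widetilde B$ be any admissible matrix of the new instance. Write each column as a convex combination of the vectors (7). Let $\theta_{j\tau}(\omega,\boldsymbol u)$ be the total weight that column $(j,\omega,\boldsymbol u)$ puts on index $\tau$. Define a matrix $B$ on $J$ by

$$\boldsymbol B_j=\sum_{\tau=0}^{H-1}\mathbb E_m[\theta_{j\tau}]\,\boldsymbol B_j^{(\tau)}.$$

It is admissible in (6). With $\boldsymbol e_j$ the $j$th unit vector, we claim that

$$d\big(\widetilde B(\boldsymbol e_j\otimes m),\ \boldsymbol B_j\otimes m\big)\le\zeta\qquad\forall j\in J.\tag{8}$$

Under both distributions, the third component has law $\xi^{\otimes k}$ and is independent of the first two. It therefore suffices to compare expectations of a function $g:J\times\Omega\to[0,1]$. Put

$$g_\tau(\omega)=\sum_{i\in J}B^{(\tau)}_{ij}\,g(i,\omega),\qquad\psi_\tau(u)=\max_{\sigma\in\Sigma}\nu_{u,\sigma,\tau+1}(g_\tau).$$

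Both functions take values in $[0,1]$. The expectation of $g$ under the first distribution in (8), minus that under the second, is at most

$$\mathbb E_m\sum_\tau\theta_{j\tau}\Big(\frac1k\sum_l\psi_\tau(u_l)-\nu(g_\tau)\Big)\ \le\ \sum_\tau\mathbb E_m\Big(\frac1k\sum_l\psi_\tau(u_l)-\nu(g_\tau)\Big)^{+}.$$

The average over $l$ has mean $\xi(\psi_\tau)$ and standard deviation at most $1/(2\sqrt k)$. By Lemma 3, each of the $H$ terms on the right is at most $1/(2\sqrt k)+\sqrt{M\eta}$. This proves (8).

By convexity of $d$, (8) gives $d(\widetilde B(\boldsymbol\pi\otimes m),(B\boldsymbol\pi)\otimes m)\le\zeta$ for every distribution $\boldsymbol\pi$ on $J$. A stochastic matrix does not increase $d$, so by induction

$$d\big(\widetilde B^t(\boldsymbol p\otimes m),\ (B^t\boldsymbol p)\otimes m\big)\le t\zeta.$$

The expected cost under $\widetilde B$ is thus at most $F(B,\dots,B)+H\zeta+\bar w_H\le\alpha$. Hence $\widetilde V\le\alpha$. ■

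Let $R(w)\in[1,\infty]$ be the infimum of all $r\ge1$ such that $\overline V\le rV$ for every instance.

**Corollary 1** *Fix $w$ and assume P $\ne$ NP.*

1. *The infimum of all $g$ for which a polynomial-time algorithm always returns a number in $[V,V+g]$ is exactly $G(w)$.*
2. *If $w$ has finite support, the infimum of all $r$ for which a polynomial-time algorithm always returns a number in $[V,rV]$ is exactly $R(w)$.*

**Proof.** The linear program of Section 2 approximates $\overline V$ to any fixed additive accuracy, and to any fixed relative accuracy if $w$ has finite support. Rounding its value upward achieves every $g>G(w)$ and every $r>R(w)$.

If $0\le g<G(w)$, some instance admits $V<\alpha<\beta<\overline V$ with $\alpha+g<\beta$. An algorithm with error $g$ would separate the two cases of Theorem 2. For $1\le r<R(w)$, argue in the same way with $r\alpha<\beta$. ■

A cheaper approximation is also nearly optimal. Solve over (1) for a memoryless $w'$ and add $d(w,w')$. This gives an upper bound on $V$ with error at most $2d(w,w')$. By Theorem 1, the infimum of this guarantee over $w'$ is at most $50\,G(w)$.

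The polytopes in (7) are artificial. If we give up the exact constant, intervals suffice.

**Theorem 3** *Fix a law $w$ that is not memoryless and a rational $\rho\in(0,\frac12]$. It is NP-hard to estimate $V$ within $\rho^2\delta(w)/2000$, even if each uncertain column has two possible successors, with probabilities ranging over $[\frac12-\rho,\frac12+\rho]$.*

**Proof.** Take $a$, $\kappa$, $h$, the timer and the state $z$ from the proof of Theorem 1. Given a loopless multigraph with edge set $E$, add a state for each vertex and each edge. The chain starts in each edge state with probability $1/(2|E|)$, and in vertex $v$ with probability $\deg(v)/(4|E|)$.

Vertex $v$ moves to $r_1$ with probability $y_v$, and otherwise to $z$. Edge $e=\{v,v'\}$ enters one of two deterministic paths, with probabilities $\theta_e$ and $1-\theta_e$. These paths reach $v$ and $v'$, respectively, in period $a$. By (4),

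$$\boldsymbol c^\top\boldsymbol\pi-\kappa=\frac h{2|E|}\sum_{e}\Big(\theta_ey_v+(1-\theta_e)y_{v'}-\frac{y_v+y_{v'}}2\Big)=\frac h{2|E|}\sum_e\big(\theta_e-\tfrac12\big)(y_v-y_{v'}).$$

This is affine in each parameter, so it is maximized at endpoints of the intervals. Hence $V=\kappa+\rho^2h\chi$, where $\chi\ge\frac12$ is the largest fraction of edges in a cut.

By (3), the stated accuracy determines $\chi$ within $1/160$. Replacing the constants $\kappa$ and $h$ by close rationals keeps this error below $1/100$. We thus approximate Max-Cut within a factor $51/49$, whereas every factor below $17/16$ is NP-hard (Håstad 2001). ■

These results have two limitations. First, they are worst-case statements, and a tighter relaxation may still help on a given chain. Second, although the threshold is exactly $G(w)$, for general $w$ we evaluate this number only within a factor $50$.

## 5 Examples of horizons

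1. **A fixed number of periods.** Let $T=2$. If $B^{(0)},B^{(1)}$ are optimal in (V-WC), their average $B$ is admissible and satisfies $B^2\ge\frac14B^{(1)}B^{(0)}$ entrywise. So $V\ge\overline V/4$.

   This bound is attained. Start in a state that is kept with probability $\theta\in[0,1]$ and otherwise moves to a target. The target moves on to an absorbing state. The target has cost $1$ and the other states cost $0$. Then $\overline V=1$ and $V=\max_\theta\theta(1-\theta)=\frac14$. Hence
   $$R(w)=4,\qquad G(w)=\tfrac34.$$
   One period can thus be solved exactly, while for two periods it is NP-hard to distinguish $V\ge1-\varepsilon$ from $V\le\frac14+\varepsilon$, for every small $\varepsilon>0$. For $T=t$, the same chain gives $G(w)\ge1-1/t$.

2. **The average over a planning period.** Let $T$ be uniform on $\{1,\dots,2n\}$. In the proof of Theorem 1, the choice $a=n$ and $A=\{1,\dots,n\}$ gives $h=\frac16$. So $G(w)\ge\frac1{12}$ and $N(w)\ge\frac1{96}$ for every $n$. Although the steady-state region is convex, long averages do not approach convexity uniformly over chains.

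3. **Two discount factors.** Let $w_t$ be proportional to $\gamma_1^t+\gamma_2^t$, with $0<\gamma_1<\gamma_2<1$. The ratio $w_{t+1}/w_t$ is strictly increasing, so $w$ is not memoryless. Optimizing over stationary policies is therefore NP-hard for every such pair, even up to a constant additive error. This strengthens the common-reward hardness result of Bahmani et al. (2026).

4. **Continuous time.** Let a generator $Q$ have columns in compact convex sets, with time scaled so that all exit rates are at most $1$. Observe the chain at an independent finite time $\Theta$. With $B=I+Q$,
   $$\mathbb E\,e^{\Theta Q}=\sum_tw_tB^t,\qquad\text{where}\quad\sum_tw_tz^t=\mathbb E\,e^{-(1-z)\Theta}.$$
   This $w$ is memoryless exactly when the Laplace transform of $\Theta$ is linear-fractional, that is, when $\Theta$ is exponential apart from an atom at zero. By Theorem 1, these are the only observation times that give a convex region for all such chains. No deterministic time $\Theta>0$ does.
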